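# A Short Proof of Equivariance and Deformation Stability for Scaling-Translation-Equivariant Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Qiu, Calderbank, Sapiro and Cheng characterize scaling-translation-equivariant networks as joint convolutions in space and scale, and they bound the equivariance error caused by a small input deformation. We give a short, self-contained treatment of both theorems. The characterization is proved in full, for every activation function. The stability analysis reduces to one observation: along a path of deformations, the derivative of a conjugated convolution is dominated by another conjugated convolution, so Young's inequality applies. The stability bound as printed omits a scale factor, and we show that it fails for every nonconstant network. We prove it with this factor restored, under the original hypotheses and with the original constants, and show that the factor is optimal.

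## 1 Introduction

A convolutional neural network (CNN) responds to a shifted image with a shifted feature map. To obtain the same behavior under rescaling, one gives the features a scale index and convolves in position and scale together. Zhu et al. [15] analyze this architecture for the scaling-translation group $\mathcal{ST}$, and call its version with decomposed filters ScDCFNet. Their theory has two main theorems. The first says that joint convolution is necessary and sufficient for equivariance. The second says that equivariance survives approximately when the input is also slightly deformed.

Most of the work lies in the second theorem. Its proof uses three propositions and four lemmas, and refers to [13] for the two central kernel estimates. The error of one layer is split into two integral operators, and each kernel is integrated separately in both of its variables. All channel and basis indices are carried through these estimates.

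This paper replaces that argument by a single differentiation. We do three things.

1. We prove the characterization [15, Theorem 1] by evaluating each layer at the group identity (Theorem 1).
2. We derive deformation stability from one lemma on scalar convolutions (Theorem 2). Its proof uses the chain rule, a change of variables, and the inequalities of Young and Minkowski.
3. We determine exactly how the error caused by a displacement depends on the scale channel (Theorem 3).

One departure from the printed statements is unavoidable. **The inequality in [15, Theorem 2] is false as written**, because its displacement term cannot be uniform over all scales. Theorem 2 below gives the printed bound on the channels $\alpha\ge\beta$, where $2^\beta$ is the rescaling applied to the input. On the remaining channels the displacement term acquires a factor $2^{\beta-\alpha}$, which Theorem 3 shows to be necessary. No result of [13] or [15] is used in our proofs. Statement numbers refer to the arXiv versions.

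## 2 Related Work

**Equivariance and group convolution.** Group-equivariant CNNs were introduced in [6]. That equivariant linear layers are convolutions is shown in various settings in [10, 5, 1]. In [5, Theorem 3.1] the filter is obtained by fixing one argument of the kernel at the identity. The underlying principle is an elementary form of Frobenius reciprocity, and Nyholm et al. [12] develop it for nonlinear maps. Our proof of Theorem 1 applies this known principle to a whole layer, activation included.

**Stability to deformations.** Mallat [11] bounds the commutator of a convolution and a deformation by conjugating the convolution, expanding its kernel, and applying Schur's test. Variants appear in [2] and [3, Lemma 23], and Schur's test is also used for deformation estimates in the recent work [4]. The analysis of decomposed filters began with DCFNet [13] and was carried to the scaling group in [15, 9]. We keep Mallat's conjugation, as well as the centering of features and the induction over layers from [13, 15]. The decoupling method of [14] avoids commutators, but it requires regular inputs.

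**Commutators with vector fields.** The infinitesimal form of our commutator estimate is the classical lemma of Friedrichs [8] and DiPerna–Lions [7], and our proof can be read as integrating theirs along a path. Linear interpolation inside the filter is also a standard step. The saving comes from interpolating the Jacobian at the same time. The majorant is then itself a conjugated convolution, and no kernel integrals remain to be estimated.

## 3 $\mathcal{ST}$-Equivariance And Decomposed Filters

The group $\mathcal{ST}$ consists of pairs $(\beta,v)\in\mathbb R\times\mathbb R^2$, with product $(\beta,v)(\alpha,u)=(\beta+\alpha,\,v+2^\beta u)$. An input is a function $x^{(0)}(u,\lambda)$ of a position $u\in\mathbb R^2$ and a channel $\lambda\in\{1,\dots,M_0\}$. A feature $x^{(l)}(u,\alpha,\lambda)$ at layer $l\ge1$ has $M_l$ channels and also a scale index $\alpha\in\mathbb R$. The group acts by

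$$
\begin{aligned}
D_{\beta,v}x^{(0)}(u,\lambda)&=x^{(0)}\big(2^{-\beta}(u-v),\lambda\big),\\
T_{\beta,v}x^{(l)}(u,\alpha,\lambda)&=x^{(l)}\big(2^{-\beta}(u-v),\alpha-\beta,\lambda\big).
\end{aligned}\tag{1}
$$

We write formulas for layers $l>1$. For $l=1$, delete the scale variable of the layer's argument, the integration variable $s$ and the index $m$, and read $T$ as $D$ on inputs.

### 3.1 Equivariant Layers

As in [15], a feedforward network is given by $x^{(l)}=F_l[x^{(l-1)}]$, where

$$
F_l[x](u,\alpha,\lambda)=\sigma\Big(\sum_{\lambda'}\iint x(u+z,\alpha+s,\lambda')\,V^{(l)}(z,s,\lambda';u,\alpha,\lambda)\,dz\,ds+b^{(l)}(\lambda)\Big).\tag{2}
$$

Here $\sigma:\mathbb R\to\mathbb R$ is arbitrary, and the inputs range over any $\mathcal{ST}$-invariant class on which the integrals are defined. Write $x^{(l)}[x^{(0)}]$ for the $l$-th feature of the input $x^{(0)}$. The network is *equivariant* if, pointwise,

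$$
x^{(l)}[D_gx^{(0)}]=T_g\,x^{(l)}[x^{(0)}]\qquad\text{for all } g\in\mathcal{ST},\ l\ge1\text{ and }x^{(0)}.
$$

A *joint convolution* with filters $W^{(l)}_{\lambda',\lambda}$ is a layer of the form

$$
\begin{aligned}
F_l[x]&=\sigma\big(\mathcal K_lx+b^{(l)}\big),\\
\mathcal K_lx(u,\alpha,\lambda)&=\sum_{\lambda'}\iint x(u+2^\alpha z,\alpha+s,\lambda')\,W^{(l)}_{\lambda',\lambda}(z,s)\,dz\,ds.
\end{aligned}\tag{3}
$$

The substitution $u'=2^\alpha z$ gives the formulas of [15].

**Theorem 1.** *A feedforward network is equivariant if and only if each layer acts as a joint convolution (3) on the features it receives. More generally, a layer commutes with the group on an invariant set $X$ of arguments if and only if it has the form (3) on $X$.*

All proofs are in the appendix.

**Remark 1.** The theorem describes the layer maps. It cannot determine the kernels $V^{(l)}$: a bias-free ReLU layer with any nonpositive kernel vanishes on nonnegative features. The proof in [15] equates kernels after dropping $\sigma$, a step that is not needed here.

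### 3.2 Filter Expansion

Let $Q=(-1,1)^2$. Let $\{\psi_k\}$ be an orthogonal basis of Dirichlet eigenfunctions on $Q$, with $-\Delta\psi_k=\mu_k\psi_k$, so that $\mu_k\ge\pi^2/2$. Let $\{\varphi_m\}$ be the orthonormal Dirichlet eigenfunctions on $(-1,1)$. All are extended by zero. We allow any normalization with $\|\psi_k\|_2^2\le\pi$, which covers both unit norm and the convention of [13].

An ScDCFNet is a network (3) whose filters at layer $l$ have spatial size $2^{j_l}$ and are given by

$$
\begin{aligned}
W^{(l)}_{\lambda',\lambda}(z,s)&=2^{-2j_l}\,w^{(l)}_{\lambda',\lambda}(2^{-j_l}z,s),\\
w^{(l)}_{\lambda',\lambda}(z,s)&=\sum_{k,m}a^{(l)}_{\lambda',\lambda}(k,m)\,\psi_k(z)\,\varphi_m(s).
\end{aligned}\tag{4}
$$

The sum may be finite or infinite. For a sequence $a(k)$, put $\|a\|_\mu^2=\sum_k\mu_k\,a(k)^2$.

## 4 Stability of ScDCFNet Under Deformation

We use the norms of [15], together with a notation for a single scale:

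$$
\begin{aligned}
\|x^{(0)}\|^2&=\frac1{M_0}\sum_\lambda\|x^{(0)}(\cdot,\lambda)\|_2^2,\\
\|x^{(l)}\|_{[\alpha]}^2&=\frac1{M_l}\sum_\lambda\|x^{(l)}(\cdot,\alpha,\lambda)\|_2^2,\qquad
\|x^{(l)}\|=\sup_{\alpha\in\mathbb R}\|x^{(l)}\|_{[\alpha]}.
\end{aligned}
$$

From now on, inputs are arbitrary functions of finite norm. A $C^1$ field $\tau:\mathbb R^2\to\mathbb R^2$ acts on the spatial variable by $D_\tau x(u,\cdot)=x(u-\tau(u),\cdot)$, and we put $|\tau|_\infty=\sup_u|\tau(u)|$. The three hypotheses are those of [15].

**(A1)** The activation $\sigma$ is $1$-Lipschitz.

**(A2)** $A_l\le1$ for every $l\ge 1$, where

$$
\begin{aligned}
A_1&=\pi\max\Big\{\sup_\lambda\sum_{\lambda'}\|a^{(1)}_{\lambda',\lambda}\|_\mu,\ \ \frac{M_0}{M_1}\sup_{\lambda'}\sum_\lambda\|a^{(1)}_{\lambda',\lambda}\|_\mu\Big\},\\
A_l&=\pi\max\Big\{\sup_\lambda\sum_{\lambda',m}\|a^{(l)}_{\lambda',\lambda}(\cdot,m)\|_\mu,\ \ \frac{2M_{l-1}}{M_l}\sum_m\sup_{\lambda'}\sum_\lambda\|a^{(l)}_{\lambda',\lambda}(\cdot,m)\|_\mu\Big\},\quad l>1.
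\end{aligned}
$$

**(A3)** $|\nabla\tau|_\infty:=\sup_u\|\nabla\tau(u)\|<1/5$, in operator norm.

All the analysis concerns the linear part of a layer.

**Proposition 1.** *Assume (A2) and (A3). For all $l\ge1$, $\alpha\in\mathbb R$ and $x$ of finite norm,*

- *(a)* $\ \|\mathcal K_lx\|_{[\alpha]}\le\|x\|$,
- *(b)* $\ \|(D_\tau\mathcal K_l-\mathcal K_lD_\tau)x\|_{[\alpha]}\le8|\nabla\tau|_\infty\|x\|$,
- *(c)* $\ \|(D_\tau\mathcal K_l-\mathcal K_l)x\|_{[\alpha]}\le2^{1-j_l-\alpha}|\tau|_\infty\|x\|$.

The quantity to be bounded is the equivariance error at depth $L$,

$$
E=x^{(L)}[D_{\beta,v}D_\tau x^{(0)}]-T_{\beta,v}\,x^{(L)}[x^{(0)}].
$$

**Theorem 2.** *Assume (A1)–(A3). For every $L\ge1$, $(\beta,v)\in\mathcal{ST}$ and $\alpha\in\mathbb R$,*

$$
\|E\|_{[\alpha]}\le2^{\beta+1}\Big(4L|\nabla\tau|_\infty+2^{\beta-\alpha}\,2^{-j_L}|\tau|_\infty\Big)\|x^{(0)}\|.\tag{5}
$$

*If the output is deformed along with the input, the bound is uniform in scale:*

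$$
\big\|x^{(L)}[D_{\beta,v}D_\tau x^{(0)}]-T_{\beta,v}D_\tau\,x^{(L)}[x^{(0)}]\big\|\le2^{\beta+3}L|\nabla\tau|_\infty\|x^{(0)}\|.\tag{6}
$$

The inequality printed in [15, Theorem 2] is

$$
\|E\|\le2^{\beta+1}\Big(4L|\nabla\tau|_\infty+2^{-j_L}|\tau|_\infty\Big)\|x^{(0)}\|.\tag{7}
$$

By (5), it holds when the supremum in $\|E\|$ is restricted to $\alpha\ge\beta$. On any range $\alpha\ge\beta-R$ it holds with $j_L-R$ in place of $j_L$. The next theorem shows that no change of constants makes it true on the whole scale axis.

**Theorem 3.** *Assume (A1) and (A2), and suppose that $\|x^{(L)}[x]-x^{(L)}[0]\|\ne0$ for some input $x$. Then there is $\kappa>0$ such that, for all $\alpha$, $\beta$ and $v$,*

$$
\sup\frac{\|E\|_{[\alpha]}}{|\tau|_\infty\|x^{(0)}\|}=\kappa\,2^\beta\,2^{\beta-\alpha},
$$

*where the supremum is over nonzero inputs and nonzero constant fields $\tau$. In particular, (7) fails for every such network.*

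**Remark 2.** Here is an explicit counterexample to (7). Take $L=M_0=M_1=1$, $j_1=0$, zero bias, $\sigma=\mathrm{ReLU}$, and

$$
W^{(1)}=\tfrac1{10}\psi_1,\qquad \psi_1(z)=\cos\tfrac{\pi z_1}2\cos\tfrac{\pi z_2}2 .
$$

Then $A_1=\pi^2/(10\sqrt2)<1$ and $\int W^{(1)}=8/(5\pi^2)$. Let $\beta=0$, $v=0$ and $\tau\equiv(1/100,0)$. Let $x^{(0)}\ge0$ be smooth, of norm one, and supported in a disk of diameter less than $1/100$.

The ReLU acts as the identity here, and $x^{(0)}$ and $D_\tau x^{(0)}$ have disjoint supports. As $\alpha\to-\infty$, the rescaled filters form a multiple of an approximate identity. Hence $\|E\|_{[\alpha]}\to 8\sqrt2/(5\pi^2)>0.22$, while the right side of (7) is $0.02$.

**Remark 3.** The factor is lost in the kernel estimate in the proof of [15, Proposition 4]. That estimate needs the $L^1$ norm of the gradient of $2^{-2\alpha}W(2^{-\alpha}\cdot)$, which is $2^{-\alpha}\|\nabla W\|_1$ and not $\|\nabla W\|_1$. The right side of (7) reappears in [9, Theorem 1] and in the truncated-scale bound [15, Theorem 3]. We do not treat those variants here.

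## 5 Conclusion

Equivariance forces each layer to be determined by its value at the identity, and this gives the joint convolution. Stability follows by differentiating a conjugated convolution along a path of deformations. The argument also explains why the two error terms behave differently. The distortion $|\nabla\tau|_\infty$ is dimensionless and costs the same at every scale. The displacement $|\tau|_\infty$ is a length, and it must be measured against the width of the filter in the channel being read.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

View a feature as a function of $g=(\alpha,u)\in\mathcal{ST}$ and $\lambda$, so that $T_hy(g,\lambda)=y(h^{-1}g,\lambda)$. By (1), $T_g^{-1}x(z,s,\lambda')=x(u+2^\alpha z,\alpha+s,\lambda')$. Thus (3) says exactly that

$$
F_l[x](g,\lambda)=\phi_\lambda(T_g^{-1}x),\qquad
\phi_\lambda(x):=\sigma\Big(\sum_{\lambda'}\iint x(z,s,\lambda')\,W^{(l)}_{\lambda',\lambda}(z,s)\,dz\,ds+b^{(l)}(\lambda)\Big).\tag{8}
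$$

If (8) holds on $X$, then for $x\in X$,

$$
F_l[T_hx](g,\lambda)=\phi_\lambda\big(T_{h^{-1}g}^{-1}x\big)=T_hF_l[x](g,\lambda).
$$

Conversely, suppose $F_l$ commutes with the group on $X$. Put $W^{(l)}_{\lambda',\lambda}(z,s)=V^{(l)}(z,s,\lambda';0,0,\lambda)$. At the identity $e$, formula (2) reads $F_l[x](e,\lambda)=\phi_\lambda(x)$. Therefore

$$
F_l[x](g,\lambda)=\big(T_g^{-1}F_l[x]\big)(e,\lambda)=F_l[T_g^{-1}x](e,\lambda)=\phi_\lambda(T_g^{-1}x).
$$

The statement for networks follows by induction on $l$. If $x^{(l-1)}[\cdot]$ is equivariant, its range $X$ is invariant, and $x^{(l)}[\cdot]$ is equivariant exactly when $F_l$ commutes with the group on $X$. ∎

### A.2 Proof of Proposition 1

Write $\varepsilon=|\nabla\tau|_\infty$. For a scalar filter $w$, let $K_wf(u)=\int w(p-u)f(p)\,dp$. Young's inequality states that $\|K_w\|\le\|w\|_1$ as an operator on $L^2(\mathbb R^2)$. We need one lemma.

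**Lemma 1.** *Let $w\in C_c^1(\mathbb R^2)$ and $w^\sharp(z)=|z||\nabla w(z)|+2|w(z)|$. Under (A3),*

$$
\|D_\tau K_w-K_wD_\tau\|\le\tfrac52\,\varepsilon\,\|w^\sharp\|_1,\qquad
\|D_\tau K_w-K_w\|\le\tfrac54\,|\tau|_\infty\|\nabla w\|_1 .
$$

*Proof.* For $0\le t\le1$, let $\rho_t=\mathrm{id}-t\tau$, $J_t=\det\nabla\rho_t$ and $U_tf=f\circ\rho_t$. Thus $U_0=I$ and $U_1=D_\tau$. The map $\rho_t$ is bijective by the contraction principle, and the singular values of $\nabla\rho_t$ lie in $[\frac45,\frac65]$. So $\rho_t$ is a diffeomorphism with $J_t>0$, and $\|U_t\|\le\frac54$, $\|U_t^{-1}\|\le\frac65$.

For any continuous compactly supported filter, a change of variables gives

$$
U_tK_wU_t^{-1}f(u)=\int w(z_t)\,J_t(p)\,f(p)\,dp,\qquad z_t:=\rho_t(p)-\rho_t(u).\tag{9}
$$

We differentiate this kernel in $t$. Since $|z_t|\ge\frac45|p-u|$, and by Jacobi's formula,

$$
|\partial_tz_t|\le\varepsilon|p-u|\le\tfrac54\varepsilon|z_t|,\qquad
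|\partial_tJ_t|=J_t\,\big|\operatorname{tr}\big((\nabla\rho_t)^{-1}\nabla\tau\big)\big|\le\tfrac54\varepsilon\cdot2J_t .
$$

Hence

$$
\big|\partial_t\big(w(z_t)J_t(p)\big)\big|\le\tfrac54\varepsilon\,w^\sharp(z_t)\,J_t(p).
$$

The right side is a multiple of the kernel (9) for the filter $w^\sharp$. Integrating in $t$, and then against $|f(p)|\,dp$, gives the pointwise bound

$$
\big|(U_1K_wU_1^{-1}-K_w)f\big|\le\tfrac54\varepsilon\int_0^1U_tK_{w^\sharp}U_t^{-1}|f|\,dt.
$$

By the inequalities of Minkowski and Young, the right side has $L^2$ norm at most $\frac54\cdot\frac54\cdot\frac65\,\varepsilon\|w^\sharp\|_1\|f\|_2$. Replacing $f$ by $U_1f$ costs another factor $\frac54$. The total is $\frac{75}{32}<\frac52$, which proves the first bound.

For the second, differentiate the kernel $w(p-\rho_t(u))$ of $U_tK_w$ in the same way:

$$
|(U_1K_w-K_w)f|\le|\tau|_\infty\int_0^1U_tK_{|\nabla w|}|f|\,dt.
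$$

Taking $L^2$ norms finishes the proof. ∎

*Proof of Proposition 1.* Fix $l$ and $\alpha$, and put $r=2^{j_l+\alpha}$.

**One filter.** Let $w\in C_c^1(Q)$ and $n(w)=\sqrt\pi\,\|\nabla w\|_2$. We have $|Q|=4$, $\int_Q|z|^2dz=\frac83<\pi$, and Poincaré's inequality $\|w\|_2\le\frac{\sqrt2}\pi\|\nabla w\|_2$. By Cauchy–Schwarz,

$$
\|w\|_1\le n(w),\qquad\|w^\sharp\|_1\le3n(w),\qquad\|\nabla w\|_1\le\tfrac85n(w).
$$

Passing from $w$ to $r^{-2}w(\cdot/r)$ preserves the first two norms and divides the third by $r$. Let $K[w]$ be the operator $K_{r^{-2}w(\cdot/r)}$. Young's inequality and Lemma 1 give

$$
\begin{aligned}
\|K[w]\|&\le n(w),\\
\|D_\tau K[w]-K[w]D_\tau\|&\le8\varepsilon\,n(w),\\
\|D_\tau K[w]-K[w]\|&\le2r^{-1}|\tau|_\infty\,n(w).
\end{aligned}\tag{10}
$$

Both sides are continuous in $w$ for the $H^1(Q)$ norm, the left sides by Young's inequality. So (10) holds for all $w\in H_0^1(Q)$.

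**Summing over channels.** Put $N_{\lambda',\lambda}=\pi\sum_m\|a^{(l)}_{\lambda',\lambda}(\cdot,m)\|_\mu$. Assumption (A2) gives

$$
\sum_{\lambda'}N_{\lambda',\lambda}\le1,\qquad\sum_\lambda N_{\lambda',\lambda}\le\frac{M_l}{2M_{l-1}}.\tag{11}
$$

The series (4) is orthogonal in $L^2((-1,1);H_0^1(Q))$, and $\|\nabla\psi_k\|_2^2\le\pi\mu_k$. Hence it converges in that space, and

$$
\int_{-1}^1n\big(w^{(l)}_{\lambda',\lambda}(\cdot,s)\big)^2ds\le\pi^2\sum_m\|a^{(l)}_{\lambda',\lambda}(\cdot,m)\|_\mu^2\le N_{\lambda',\lambda}^2 .\tag{12}
$$

By (3) and (4),

$$
\mathcal K_lx(\cdot,\alpha,\lambda)=\sum_{\lambda'}\int_{-1}^1K\big[w^{(l)}_{\lambda',\lambda}(\cdot,s)\big]\,x(\cdot,\alpha+s,\lambda')\,ds .
$$

Let $S$ be the operator in (a), (b) or (c), and let $c$ be the matching constant $1$, $8\varepsilon$ or $2r^{-1}|\tau|_\infty$. Since $D_\tau$ acts only on the spatial variable, (10) applies under the integral. Minkowski's inequality, Cauchy–Schwarz in $s$, and (12) give

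$$
\|Sx(\cdot,\alpha,\lambda)\|_2\le c\sum_{\lambda'}N_{\lambda',\lambda}\,\xi_{\lambda'},\qquad
\xi_{\lambda'}^2:=\int_{-1}^1\|x(\cdot,\alpha+s,\lambda')\|_2^2\,ds .
$$

Here $\sum_{\lambda'}\xi_{\lambda'}^2\le2M_{l-1}\|x\|^2$. By Cauchy–Schwarz in $\lambda'$ and (11),

$$
M_l\|Sx\|_{[\alpha]}^2\le c^2\sum_{\lambda,\lambda'}N_{\lambda',\lambda}\,\xi_{\lambda'}^2\le c^2M_l\|x\|^2 .
$$

For $l=1$ there is no integral in $s$, and the factor $2$ is absent from both (11) and the bound on $\sum\xi_{\lambda'}^2$. The conclusion is the same. ∎

### A.3 Proof of Theorem 2

Write $x^{(l)}=x^{(l)}[x^{(0)}]$, $y^{(l)}=x^{(l)}[D_\tau x^{(0)}]$ and $x_c^{(l)}=x^{(l)}-x^{(l)}[0]$. By (A1) and Proposition 1(a),

$$
\|x_c^{(l)}\|\le\|\mathcal K_lx_c^{(l-1)}\|\le\|x_c^{(l-1)}\|\le\dots\le\|x^{(0)}\|.\tag{13}
$$

A function of $\lambda$ alone is fixed by $D_\tau$, and $\mathcal K_l$ maps it to another such function. So $x^{(l-1)}[0]$ depends only on $\lambda$, and the operators in Proposition 1(b) and (c) annihilate it.

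Let $e_l=\|y^{(l)}-D_\tau x^{(l)}\|$, so that $e_0=0$. Since $D_\tau$ commutes with $\sigma(\,\cdot+b^{(l)})$, assumption (A1) and Proposition 1(a), (b) give

$$
\begin{aligned}
e_l&\le\|\mathcal K_ly^{(l-1)}-D_\tau\mathcal K_lx^{(l-1)}\|\\
&\le\|\mathcal K_l(y^{(l-1)}-D_\tau x^{(l-1)})\|+\|(\mathcal K_lD_\tau-D_\tau\mathcal K_l)x_c^{(l-1)}\|\\
&\le e_{l-1}+8\varepsilon\|x^{(0)}\|.
\end{aligned}
$$

Thus $e_L\le8L\varepsilon\|x^{(0)}\|$. In the same way, (A1) and Proposition 1(c) give

$$
\|D_\tau x^{(L)}-x^{(L)}\|_{[\alpha]}\le\|(D_\tau\mathcal K_L-\mathcal K_L)x_c^{(L-1)}\|_{[\alpha]}\le2^{1-j_L-\alpha}|\tau|_\infty\|x^{(0)}\|.\tag{14}
$$

By Theorem 1, $x^{(L)}[D_{\beta,v}D_\tau x^{(0)}]=T_{\beta,v}y^{(L)}$. A change of variables shows that

$$
\|T_{\beta,v}y\|_{[\alpha]}=2^\beta\|y\|_{[\alpha-\beta]}\tag{15}
$$

for every feature $y$. The left side of (6) therefore equals $2^\beta e_L$, which proves (6). Finally,

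$$
\|E\|_{[\alpha]}=2^\beta\|y^{(L)}-x^{(L)}\|_{[\alpha-\beta]}\le2^\beta\Big(e_L+\|D_\tau x^{(L)}-x^{(L)}\|_{[\alpha-\beta]}\Big),
$$

and (14) gives (5). ∎

### A.4 Proof of Theorem 3

Write $\Phi=x^{(L)}[\cdot]$. For $\tau\equiv d\in\mathbb R^2$ we have $D_\tau=D_{0,d}$ on inputs. By Theorem 1 and (15), the supremum in the statement equals $2^\beta\kappa(\alpha-\beta)$, where

$$
\kappa(\alpha):=\sup_{x\ne0,\ d\ne0}\frac{\|\Phi[D_{0,d}x]-\Phi[x]\|_{[\alpha]}}{|d|\,\|x\|}.
$$

This is finite by Theorem 2.

Substitute $(D_{\alpha,0}x,\,2^\alpha d)$ for $(x,d)$, and note that $D_{0,2^\alpha d}D_{\alpha,0}=D_{\alpha,0}D_{0,d}$. By equivariance and (15), the numerator becomes $2^\alpha\|\Phi[D_{0,d}x]-\Phi[x]\|_{[0]}$. The denominator becomes $2^{2\alpha}|d|\,\|x\|$. Hence $\kappa(\alpha)=2^{-\alpha}\kappa(0)$.

Suppose $\kappa(0)=0$. Then every $\kappa(\alpha)$ vanishes, so by equivariance each function $(\Phi[x]-\Phi[0])(\cdot,\alpha,\lambda)$ is invariant under all translations. It lies in $L^2(\mathbb R^2)$ by (13), so it is zero, contrary to the hypothesis. Thus $\kappa:=\kappa(0)>0$.

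For constant fields, (7) would give $2^{-\alpha}\kappa\le2^{1-j_L}$ for every $\alpha$. This fails as $\alpha\to-\infty$. ∎
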